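# Erase the Largest First! When Greedy Type Annotation Is Globally Optimal, and How Close It Gets Otherwise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A printer for polymorphic λ-terms must insert enough type annotations for type inference to recover the term. Kappelmann et al. proved that the Smolka-Blanchette algorithm inserts a sufficient set from which nothing can be removed. We strengthen this local guarantee to a global one, measured by the total size of the annotations. If the algorithm erases the largest redundant annotation first, its output has globally minimum size whenever the declared types of the constants meet a syntactic condition, *confinement*. The condition holds for all constants with at most one type variable, and for pairing, projections and injections. For arbitrary terms, the output is within a factor $\omega$ of the minimum, where $\omega\ge1$ is an efficiently computable parameter of the term. Another erasure order achieves $1+\ln\omega$. Over a fixed signature with two constants, the first bound is tight up to a factor of 2, and the second is asymptotically optimal for polynomial-time printers unless P = NP.

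**Keywords:** Printing-parsing roundtrip · Minimum type annotation · Principal typing · Approximation algorithm · Isabelle · Lambda calculus

## 1 Introduction

Since Milner's work in the 1970s [11], ML programmers have been allowed to leave types out. A printer for a proof assistant such as Isabelle has the opposite task. It knows all the types, and must show enough of them for the parser to infer the rest.

Smolka, Blanchette et al. [1,14] solve this task by annotating everything and then erasing redundant annotations one at a time. Kappelmann, Schäffeler, Stevens, Abdulaziz, Popescu and Traytel [9,10] specified the problem and verified the algorithm. They proved that, for any erasure order, the output determines the original typing and none of its annotations can be dropped.

This guarantee does not bound the length of the output. Consider $\lambda x.\,(x,(x,\ldots,x))$, with $j$ copies of $x$ in the tuple and $x$ of type $\mathsf{nat}$. Annotating just the whole term is locally minimal and takes $2j+1$ symbols. Annotating just the binder takes one. Smolka, Blanchette et al. prefer small annotations as a heuristic. They do not seek a global optimum, because finding one is a weighted set cover problem, which is NP-hard in general.

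We show that the set cover instances produced by type inference are often far from general. Working in the calculus of [9] (§2), and measuring a printing by the total size of its annotations (§3), we prove the following.

1. If all constants of a term are *confined*, then erasing the largest redundant annotation first gives a printing of globally minimum size (§4). For example, this holds for all pure λ-terms, and for all terms built from equality, quantifiers, choice, arithmetic, pairing, projections and injections.
2. For every term over every signature, the same order is within a factor $\omega$ of the minimum, where $\omega$ is the term's *opacity*. Another polynomial-time order is within $1+\ln\omega$ (§4). For instance, adding fully applied $\mathsf{map}$ and $\mathsf{zip}$ to the constants above keeps $\omega\le2$.
3. These results are close to the best possible (§5). Over a signature with two constants, exact minimization is NP-hard for $\omega\le1+\varepsilon$, for every $\varepsilon>0$. For large $W$, approximation within $\ln W-O(\ln\ln W)$ is NP-hard for $\omega\le W$. The largest-first order can lose a factor approaching $W/2$ on such terms.
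4. If annotations may contain wildcards, every term can be printed within a factor of the minimum that depends only on the declared types of its constants. If annotations are counted instead of measured, the problem is easy without binders and hard even without constants (§6).

The printings in (1) and (2) are outputs of the algorithm verified in [9], so they remain correct and locally minimal. Like the calculus of [9], ours has no type classes and no polymorphic let. Our proofs are on paper and have not been mechanized.

## 2 Syntactic Preliminaries

We recall the definitions of [9], with the typing rules in a form that suits our proofs.

### 2.1 Types

*Types* are built from an infinite supply of type variables (*tyvars*), the function arrow $\Rightarrow$, and type constructors of fixed arities. A *signature* gives each constant $c$ a *declared type* $\mathsf{ctpOf}(c)$. We write $a,b$ for tyvars in declared types and typing rules, and $\alpha,\beta,\gamma,\delta$ for other tyvars.

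The set of tyvars of $\sigma$ is $\mathsf{TV}(\sigma)$, and $\sigma$ is *ground* if this set is empty. Applying a substitution $\rho$ to $\sigma$ gives the *instance* $\sigma[\rho]$. The *size* $|\sigma|$ is the number of nodes in the syntax tree of $\sigma$. A *copy* of $\sigma$ in $\tau$ is an occurrence of $\sigma$ as a subterm of $\tau$.

### 2.2 Terms

*Terms* are given by
$$t ::= x_\xi \mid c_\xi \mid (t_1\,t_2)_\xi \mid (\lambda x_\xi.\,t)_\zeta,$$
where each decoration $\xi,\zeta$ is either a type, called an *annotation*, or $\bot$. The *positions* of a term are the places that carry a decoration, including binders. We write $s\sqsubseteq t$ if $t$ arises from $s$ by adding annotations, and $\mathsf{erase}(t)$ for $t$ without any annotations. Substitution and $\mathsf{TV}$ extend to terms.

A term is *unambiguous* if no variable is bound twice. It is an *F-term* if all its positions are annotated. It is a *C-term* if exactly its variables, constants and binders are annotated. For an F-term $u$, we write $u_p$ for the type at position $p$.

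A *constraint* is a set of pairs, each consisting of a position and a type called its *pattern*. An unambiguous term has the following constraints:

- $\{(p_1,a\Rightarrow b),(p_2,a),(p,b)\}$ for an application at $p$ with function at $p_1$ and argument at $p_2$;
- $\{(p,a\Rightarrow b),(p_1,a),(p_2,b)\}$ for an abstraction at $p$ with binder at $p_1$ and body at $p_2$;
- $\{(p,a),(q,a)\}$ for a variable at $p$ that is bound at $q$;
- $\{(p,\mathsf{ctpOf}(c))\}$ for a constant $c$ at $p$.

An unambiguous F-term $u$ is *well-typed* if each constraint has a *witness*, meaning a substitution $\theta$ with $u_p=\tau[\theta]$ for all pairs $(p,\tau)$ in the constraint. This unfolds the four typing rules of [9]. A *completion* of $s$ is a well-typed F-term $u$ with $s\sqsubseteq u$, and $s$ is *typable* if it has one. We rely on two known facts.

**Thm 1.** Let $t$ be a typable unambiguous C-term.

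1. The term $t$ has exactly one completion [9, Prop. 2].
2. The completions of $\mathsf{erase}(t)$ are exactly the instances of one *most general* completion [4,8,11].

Both completions have size polynomial in that of $t$. They can be computed in polynomial time by unification [13].

## 3 The Problem of Smallest Printing and the Smolka-Blanchette Algorithm

From now on, $t$ is a typable unambiguous C-term, $u$ is its completion, and $v$ is the most general completion of $\mathsf{erase}(t)$. We fix $\rho$ with $u=v[\rho]$ and put
$$n=|\mathsf{TV}(v)|,\qquad \mathsf{Pos}(\alpha)=\{p\mid\alpha\in\mathsf{TV}(v_p)\},\qquad \|\sigma\|=|\sigma[\rho]|.$$
Thus annotating position $p$ costs $\|v_p\|=|u_p|$ symbols. If $n=0$, no annotation is needed, so we assume $n\ge1$.

**Def 2.** A *correct printing* of $t$ is a term whose only completion is $u$. Its *size* is the sum of the sizes of its annotations. The least size of a correct printing is $\mathsf{opt}(t)$.

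In [9], this notion is called strong correct printing, and Corollary 7 there shows that it coincides with correct printing.

Let $u|_P$ be $u$ with the annotations outside a set of positions $P$ erased. We call $P$ a *cover* if it meets $\mathsf{Pos}(\alpha)$ for every $\alpha\in\mathsf{TV}(v)$. The next lemma is implicit in [9, Lemmas 8 and 10].

**Lemma 3.** The correct printings of $t$ are exactly the terms $u|_P$ where $P$ is a cover.

*Proof.* A correct printing $s$ satisfies $s\sqsubseteq u$, so it has the form $u|_P$. By Thm. 1, the completions of $u|_P$ are the terms $v[\rho']$ such that $\rho'$ agrees with $\rho$ on $\bigcup_{p\in P}\mathsf{TV}(v_p)$. There is only one such term exactly when this union is $\mathsf{TV}(v)$. ∎

The Smolka-Blanchette algorithm starts with $P$ being the set of all positions. A position $p\in P$ is *redundant* if $P\setminus\{p\}$ is still a cover. While there are redundant positions, a *strategy* chooses one from $v$ and $u|_P$, and it is removed from $P$. The output is $u|_P$. In [9], redundancy is called $\mathsf{coverageTest}$ and strategies are called $\mathit{pickPos}$. The result we improve is the following.

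**Thm 4** ([9, Thms. 4 and 5]). For every strategy, the output is a $\sqsubseteq$-minimal correct printing of $t$.

A strategy is *largest-first* if it always chooses a redundant $p$ with the greatest $\|v_p\|$, breaking ties arbitrarily. The idea of erasing large types first is Smolka and Blanchette's [14]. We apply it to the size of the printed type, and make no claim about the Isabelle/ML implementation.

Our guarantees depend on how the declared types of constants use their tyvars.

**Def 5.** A tyvar $a$ of a type $\tau$ is *confined* in $\tau$ if, for every subterm $\sigma$ of $\tau$ with $a\in\mathsf{TV}(\sigma)$ and $\mathsf{TV}(\sigma)\ne\mathsf{TV}(\tau)$, each occurrence of $a$ in $\tau$ lies in a copy of $\sigma$. Otherwise $a$ is *loose*. A constant is *confined* if all tyvars of its declared type are confined.

A tyvar is confined if it is the only tyvar of $\tau$, or if it occurs only once. So equality, the quantifiers, choice, arithmetic operators, $\mathsf{Nil}$ and $\mathsf{Cons}$ are confined. The following constants are confined too:
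$$\mathsf{Pair}:a\Rightarrow b\Rightarrow a\times b,\qquad \mathsf{fst}:a\times b\Rightarrow a,\qquad \mathsf{Inl}:a\Rightarrow a+b,$$
$$\mathsf{Let}:a\Rightarrow(a\Rightarrow b)\Rightarrow b,\qquad \mathsf{fun\_upd}:(a\Rightarrow b)\Rightarrow a\Rightarrow b\Rightarrow a\Rightarrow b.$$
In each of them, the only subterms that contain some but not all of the tyvars are $a$ and $b$ themselves. By contrast, $a$ is loose in $\mathsf{map}:(a\Rightarrow b)\Rightarrow a\,\mathsf{list}\Rightarrow b\,\mathsf{list}$, since it occurs outside $a\,\mathsf{list}$.

Suppose a constant $c$ stands at $p$, with $v_p=\mathsf{ctpOf}(c)[\theta]$. The types $\theta(a)$ for $a\in\mathsf{TV}(\mathsf{ctpOf}(c))$ are its *type arguments*. We call $\theta(a)$ a *loose argument* if $a$ is loose. A type is *visible* if it equals $v_p$ for some $p$. The cheapest way to cover a single tyvar $\alpha$ costs
$$m(\alpha)=\min\{\|v_p\|\mid p\in\mathsf{Pos}(\alpha)\}.$$

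**Def 6.** The *opacity* $\omega$ of $t$ is the least real number $\omega\ge1$ such that $m(\alpha)\le\omega\|\sigma\|$ for every loose argument $\sigma$ and every $\alpha\in\mathsf{TV}(\sigma)$.

Opacity compares the cost of covering a tyvar with the size of the loose arguments that contain it. It is computable in polynomial time.

## 4 Proof Development for the Upper Bounds

We first state the results (§4.1) and then prove them (§4.2).

### 4.1 The statements of the main results

Let $d=\max_p|\mathsf{TV}(v_p)|$, so that $d\le n$, and let $k=\min(\omega,d)$.

**Thm 7 (Global size bounds).** Let $t$ be a typable unambiguous C-term over any signature.

1. Every largest-first strategy returns a $\sqsubseteq$-minimal correct printing of size at most $k\cdot\mathsf{opt}(t)$.
2. A polynomial-time strategy, the same for all terms, returns a $\sqsubseteq$-minimal correct printing of size at most $(1+\ln k)\cdot\mathsf{opt}(t)$.

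When $\omega=1$, local minimality becomes global minimality.

**Corollary 8 (Global minimality).** Assume that all constants of $t$ are confined or, more generally, that every loose argument is ground or visible. Then every largest-first strategy returns a correct printing of size exactly $\mathsf{opt}(t)$.

The second hypothesis admits, for example, $\mathsf{map}\,(\lambda x.\,e)$, whose type arguments are the types of $x$ and $e$. For other uses of such constants, the opacity can often be bounded from the declared types.

**Corollary 9.** Let $\ell\ge1$. Assume that each occurrence of a constant $c$ in $t$ heads a subterm $c\,t_1\ldots t_j$, with $j\ge0$ and $\mathsf{ctpOf}(c)=\sigma_1\Rightarrow\cdots\Rightarrow\sigma_j\Rightarrow\sigma_0$, such that every loose tyvar of $\mathsf{ctpOf}(c)$ is the only tyvar of some $\sigma_i$ with $|\sigma_i|\le\ell$. Then $\omega\le\ell$.

For $\mathsf{map}\,f\,\mathit{xs}$ and $\mathsf{zip}\,\mathit{xs}\,\mathit{ys}$ we can take $\ell=2$. The two ratios of Thm. 7 are then at most $2$ and $1.7$, however large the term is.

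### 4.2 Proof development

We use that $v$ is most general through a standard kind of argument: a change to $v$ that no constraint can detect must be a substitution. Below, witnesses always refer to $v$.

**Lemma 10.** Let $v'$ arise from $v$ by replacing some subterms of its types. Assume that, for each constraint with witness $\theta$, the types at its positions change only inside the copies of the $\theta(a)$ that were substituted into its patterns. Assume also that all copies substituted for the same $a$ change in the same way. Then $v'$ is an instance of $v$.

*Proof.* Mapping each $a$ to the changed $\theta(a)$ gives a witness for $v'$. So $v'$ is a completion of $\mathsf{erase}(t)$, and Thm. 1(2) applies. ∎

For the constraints of applications, abstractions and variables, every $\theta(a)$ is visible, because each tyvar is also a whole pattern of the constraint.

Call a type *marked* if it is visible or a loose argument. By the definitions of $m$ and $\omega$,
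$$m(\alpha)\le\omega\|\sigma\|\quad\text{for every marked }\sigma\text{ and every }\alpha\in\mathsf{TV}(\sigma).\tag{1}$$
The *home* of an occurrence of a tyvar in $v_p$ is the smallest marked subterm of $v_p$ that contains this occurrence. It exists because $v_p$ is marked. The following invariant is the core of the development.

**Lemma 11.** For each $\alpha\in\mathsf{TV}(v)$, the homes of all occurrences of $\alpha$ in $v$ have the same set of tyvars.

*Proof.* Let $T$ be the set of tyvars of one such home, and let $\gamma$ be fresh. Obtain $v'$ from $v$ by renaming to $\gamma$ exactly those occurrences of $\alpha$ whose home has tyvar set $T$. We check the hypotheses of Lemma 10. Fix a constraint with witness $\theta$. All occurrences of $\alpha$ at its positions lie in substituted copies of the types $\theta(a)$. It remains to compare the copies for a fixed $a$.

Suppose $\theta(a)$ is marked. Then every occurrence inside a copy of $\theta(a)$ has its home inside that copy, and the home does not depend on the surroundings. So all copies change alike. This settles applications, abstractions, variables, and the loose tyvars of constants.

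In the remaining case, $a$ is confined in the declared type $\tau$ of a constant. Take two occurrences $o,o'$ of $a$ in $\tau$ and one occurrence of $\alpha$ in $\theta(a)$. They determine two occurrences of $\alpha$ in $\tau[\theta]$, and we show that their homes have the same tyvars.

If the occurrence in $\theta(a)$ lies in a marked subterm of $\theta(a)$, the two homes are equal as types. Otherwise the homes are $\sigma[\theta]$ and $\sigma'[\theta]$, where $\sigma$ and $\sigma'$ are the smallest subterms of $\tau$ around $o$ and $o'$ whose $\theta$-instances are marked. If $\mathsf{TV}(\sigma)=\mathsf{TV}(\sigma')=\mathsf{TV}(\tau)$, we are done. So assume, by symmetry, that $\mathsf{TV}(\sigma)\ne\mathsf{TV}(\tau)$. By confinement, $o'$ lies in a copy of $\sigma$. This copy has a marked instance, so $\sigma'$ is a subterm of it. Then $\mathsf{TV}(\sigma')\ne\mathsf{TV}(\tau)$ as well, and the same reasoning shows that $\sigma$ is a subterm of $\sigma'$. Hence $\sigma=\sigma'$.

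Lemma 10 now gives $v'=v[\eta]$ for some $\eta$. At least one occurrence of $\alpha$ was renamed, so $\eta(\alpha)=\gamma$. Therefore all occurrences were renamed, and all their homes have tyvar set $T$. ∎

Some tyvars are covered automatically when others are. For each inclusion-minimal set among the sets $\mathsf{Pos}(\alpha)$, choose one tyvar $\alpha$ having that set, and let $R$ consist of the chosen tyvars. Then:

- **(R1)** $P$ is a cover iff it meets $\mathsf{Pos}(\alpha)$ for all $\alpha\in R$.
- **(R2)** $\mathsf{Pos}(\alpha)\not\subseteq\mathsf{Pos}(\beta)$ for distinct $\alpha,\beta\in R$.

The next lemma limits how much a single annotation can save by covering several tyvars of $R$ at once.

**Lemma 12.** Every position $q$ satisfies $\sum_{\alpha\in R\cap\mathsf{TV}(v_q)}m(\alpha)\le k\|v_q\|$.

*Proof.* The sum has at most $d$ summands, each at most $\|v_q\|$. So it suffices to bound it by $\omega\|v_q\|$.

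For each $\alpha\in R\cap\mathsf{TV}(v_q)$, choose an occurrence of $\alpha$ in $v_q$, and let $H_\alpha$ be its home. Suppose that $H_\beta$ lies inside $H_\alpha$ for some $\beta\neq\alpha$. Then $\beta\in\mathsf{TV}(H_\alpha)$, so by Lemma 11 every home of $\alpha$ contains $\beta$. This gives $\mathsf{Pos}(\alpha)\subseteq\mathsf{Pos}(\beta)$, contradicting (R2).

The $H_\alpha$ are therefore pairwise disjoint subtrees of $v_q$. By (1),
$$\sum_\alpha m(\alpha)\le\omega\sum_\alpha\|H_\alpha\|\le\omega\|v_q\|.\qquad∎$$

We turn to the strategies.

**Lemma 13.** Let $P$ be the cover returned by a largest-first strategy. There are pairwise distinct $\alpha_p\in R$, for $p\in P$, such that $\|v_p\|=m(\alpha_p)$.

*Proof.* Fix $p\in P$. Let $P'$ be the first cover in the run in which $p$ is not redundant. It exists because $p$ is not redundant at the end. By (R1), some $\alpha_p\in R$ satisfies $\mathsf{Pos}(\alpha_p)\cap P'=\{p\}$.

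Every other $q\in\mathsf{Pos}(\alpha_p)$ was removed earlier, at a time when $p$ was redundant too. So $\|v_q\|\ge\|v_p\|$, and hence $m(\alpha_p)=\|v_p\|$. Finally, $\mathsf{Pos}(\alpha_p)\cap P=\{p\}$, so the $\alpha_p$ are distinct. ∎

For the logarithmic bound, we use Chvátal's analysis of greedy set cover [3], with weights on the elements.

**Lemma 14.** Let $X$ be a finite set with positive weights $g(x)$, and let finitely many *candidates* $A\subseteq X$ have positive costs $c_A$. Assume that each $x$ belongs to a candidate of cost at most $g(x)$. Until $X$ is covered, choose a candidate with the least *price*, meaning cost divided by newly covered weight. Then the total cost is at most $g(X)$. For any $\mu\ge1$, it is also at most $(1+\ln\mu)\sum_{A\in\mathcal Q}c_A$ for every family $\mathcal Q$ of candidates that covers $X$ and satisfies $g(A)\le\mu c_A$ for all $A\in\mathcal Q$.

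*Proof.* Charge each $x$ with $g(x)$ times the price of the round that first covers it. The charges add up to the total cost. By assumption, each round has price at most 1, which gives the first bound.

Fix $A\in\mathcal Q$. In a round that reduces the uncovered weight of $A$ from $y$ to $y'<y$, the price is at most $\min(1,c_A/y)$. So in this round the elements of $A$ are charged at most $\int_{y'}^{y}\min(1,c_A/z)\,dz$. Over all rounds, they are charged at most
$$\int_0^{\mu c_A}\min(1,c_A/z)\,dz=c_A(1+\ln\mu).$$
Summing over $\mathcal Q$ gives the second bound. ∎

*Proof (Thm. 7).* Correctness and $\sqsubseteq$-minimality hold by Thm. 4. By Lemma 3, there is a cover $Q$ with $\sum_{q\in Q}\|v_q\|=\mathsf{opt}(t)$.

(1) Let $P$ be the returned cover. By Lemmas 13 and 12,
$$\sum_{p\in P}\|v_p\|\le\sum_{\alpha\in R}m(\alpha)\le\sum_{q\in Q}\ \sum_{\alpha\in R\cap\mathsf{TV}(v_q)}m(\alpha)\le k\cdot\mathsf{opt}(t).$$

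(2) Apply Lemma 14 with $X=R$ and $g=m$. Each position $p$ gives the candidate $R\cap\mathsf{TV}(v_p)$, of cost $\|v_p\|$. Lemma 12 allows $\mu=k$. By (R1), we obtain in polynomial time a cover $G$ of cost at most $(1+\ln k)\,\mathsf{opt}(t)$.

The strategy first removes the positions outside $G$. Each of them is redundant because $G$ remains. After that it removes any redundant position, which can only reduce the size. This is a strategy in the sense of §3: the current $P$ is always a cover, so $v$ and $u|_P$ determine $\rho$ on $\mathsf{TV}(v)$, and hence determine $G$ once ties are broken by a fixed order. ∎

*Proof (Corollary 8).* A ground loose argument imposes no condition in Def. 6. A visible one, $\sigma$, satisfies $m(\alpha)\le\|\sigma\|$ for all $\alpha\in\mathsf{TV}(\sigma)$. So $\omega=k=1$, and Thm. 7(1) applies. ∎

*Proof (Corollary 9).* Let $\theta(a)$ be a loose argument, and let $\sigma_i$ be as in the hypothesis. The type $\sigma_i[\theta]$ is visible: it is the type of $t_i$ if $i\ge1$, and of $c\,t_1\ldots t_j$ if $i=0$. It contains all tyvars of $\theta(a)$. Since $a$ is the only tyvar of $\sigma_i$, we have $\|\sigma_i[\theta]\|\le|\sigma_i|\cdot\|\theta(a)\|\le\ell\|\theta(a)\|$. ∎

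**Summary of the development.** Under the hypothesis of Corollary 8, all inequalities in the proof of Thm. 7(1) are equalities, so $\mathsf{opt}(t)=\sum_{\alpha\in R}m(\alpha)$. The only properties of size that we used are positivity and the fact that disjoint subterms together cost no more than the whole type. Thus Thm. 7 and Corollary 8 also hold when each symbol has its own positive weight, such as its printed length.

## 5 Proof Development for the Lower Bounds

One loose tyvar in one constant suffices to make the problem hard. Let $\Sigma_0$ have the type constructors $\mathsf{nat}$, $\mathsf{list}$ and $\times$, and the constants
$$\mathsf{Pair}:a\Rightarrow b\Rightarrow a\times b,\qquad\mathsf{peel}:a\,\mathsf{list}\times b\Rightarrow a\times b.$$
The only loose tyvar is $a$ in $\mathsf{peel}$.

### 5.1 The statement

**Thm 15 (Tightness).** The following hold for closed terms over $\Sigma_0$.

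1. For every $\varepsilon>0$, computing $\mathsf{opt}(t)$ is NP-hard on terms with $\omega\le1+\varepsilon$.
2. There is a constant $C$ such that, for all sufficiently large integers $W$, finding a correct printing within a factor $\ln W-C\ln\ln W$ of the minimum is NP-hard on terms with $\omega\le W$.
3. For every $\varepsilon>0$, finding a correct printing within a factor $(1-\varepsilon)\ln n$ of the minimum is NP-hard.
4. For every largest-first strategy, the supremum of output size divided by $\mathsf{opt}(t)$ is at least $W/2$ on terms with $\omega\le W$, for each integer $W\ge2$. It is at least $n-1$ on terms with $n$ tyvars in $v$, for each $n\ge3$.

### 5.2 Proof development

A *set cover instance* consists of nonempty sets $S_1,\ldots,S_r$ with union $\{1,\ldots,N\}$. The goal is to choose as few of them as possible with the same union. We write $\nu^*$ for the least number. We use three published results.

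- If all sets have three elements, deciding whether $\nu^*=N/3$ is NP-complete [6].
- There is a constant $C_0$ such that, for all sufficiently large $D$, approximation within $\ln D-C_0\ln\ln D$ is NP-hard when all sets have at most $D$ elements [15].
- For every $\varepsilon>0$, approximation within $(1-\varepsilon)\ln N$ is NP-hard [5, Corollary 1.5].

Fix an instance and positive integers $M,K,B$. Write $\sigma\,\mathsf{list}^h$ for $h$ applications of $\mathsf{list}$, and $\mathsf{peel}^M$ for $M$ nested applications of $\mathsf{peel}$. Define unannotated terms $e(S)$ and types $E(S)$ by $e(\emptyset)=y$ and $E(\emptyset)=\beta$ and, for $i=\max S$,
$$e(S)=\mathsf{peel}^M\big(\mathsf{Pair}\ x_i\ e(S\setminus\{i\})\big),\qquad E(S)=\alpha_i\times E(S\setminus\{i\}).$$
Consider the closed term
$$\lambda x_1.\ldots\lambda x_N.\,\lambda y.\,\lambda z.\ z\ e(S_1)\cdots e(S_r).$$
In any completion, the type of $x_i$ has the form $\sigma_i\,\mathsf{list}^M$, because $i$ belongs to some set. The $\sigma_i$, the type of $y$ and the type of the body can be chosen freely, and they determine all other types. So the most general completion $v$ gives $x_i$ the type $\alpha_i\,\mathsf{list}^M$, gives $y$ the type $\beta$, gives $e(S_l)$ the type $E(S_l)$, and gives the body a type $\delta$. These tyvars are distinct, so $n=N+2$.

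Choose a ground $\rho$ with $\|\alpha_i\|=K$, $\|\beta\|=B$ and $\|\delta\|=1$. Let $t$ be the C-term whose completion is $v[\rho]$. It can be built in time polynomial in the instance and in $M+K+B$.

A *block* is a type of one of these forms:

- $\beta$, with $\|\beta\|=B$;
- $\alpha_i\,\mathsf{list}^M$, with $\|\alpha_i\,\mathsf{list}^M\|=K+M$;
- $\alpha_i\,\mathsf{list}^h\times E(S)$, where $0\le h\le M$, $i\notin S$, and $S\cup\{i\}$ is contained in some $S_l$. With $j=|S|+1$, its instance under $\rho$ has size $j(K+1)+B+h$.

Every $v_p$ is built from blocks and $\delta$ using only $\Rightarrow$. This is immediate for the variables, the $e(S)$, and the instances of $\mathsf{Pair}$ and $\mathsf{peel}$. It is preserved by application and abstraction. By the blocks *of* $v_p$, we mean the maximal arrow-free subterms other than $\delta$, counted with multiplicity.

**Lemma 16.** The term $t$ has the following properties.

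1. Its opacity is at most $1+M/K$.
2. A set cover $\mathcal S$ yields a correct printing of size $1+\sum_{S\in\mathcal S}(|S|(K+1)+B)$.
3. Let $P$ be a cover of positions. If the types $v_p$ for $p\in P$ have altogether $\nu$ blocks that contain some $\alpha_i$, then a set cover with at most $\nu$ sets can be found in polynomial time.

*Proof.* (1) The loose arguments have the form $\alpha_i\,\mathsf{list}^h$, so they cost at least $K$. The binder of $x_i$ shows that $m(\alpha_i)\le K+M$.

(2) Annotate the body and the subterms $e(S)$ for $S\in\mathcal S$, and apply Lemma 3.

(3) Each $\alpha_i$ occurs in one of these blocks. For each block, choose a set $S_l$ containing the indices of all its $\alpha_i$. ∎

*Proof (Thm. 15).* (1) Let all sets have three elements, and take $M=2$, $B=1$ and $K=\lceil2/\varepsilon\rceil$. Then $\omega\le1+\varepsilon$. A block with $j\ge1$ of the $\alpha_i$ costs at least $j(K+1)+1$. All $\alpha_i$ and $\delta$ must be covered, so a correct printing with $\nu$ such blocks has size at least $N(K+1)+\nu+1$. By Lemma 16(2,3),
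$$\mathsf{opt}(t)\le N(K+1)+N/3+1\quad\text{iff}\quad\nu^*=N/3.$$

For the other parts, take $K=1$, $M=W-1$ and $B=W$, with $W\ge2$. Then $\omega\le W$, and every block costs at least $W$. By Lemma 16(3), a correct printing of size $Y$ yields a set cover with at most $Y/W$ sets. If all sets have at most $D$ elements, Lemma 16(2) gives $\mathsf{opt}(t)\le\nu^*(W+2D+1)$. So a printer with ratio $\varphi$ approximates set cover within
$$\varphi\cdot\Big(1+\frac{2D+1}{W}\Big).\tag{2}$$

(2) Take $D=\lfloor W/\ln W\rfloor$, $C=C_0+2$ and $\varphi=\ln W-C\ln\ln W$. For large $W$, we have $(2D+1)/W\le3/\ln W$. So expression (2) is at most
$$\ln W-(C_0+2)\ln\ln W+3\ \le\ \ln D-C_0\ln\ln D,$$
where the last step uses $\ln D\ge\ln W-\ln\ln W-1$ and $\ln\ln W\ge4$.

(3) Take $D=N$, $W=N^2$ and $\varphi=(1-\varepsilon)\ln(N+2)$. For large $N$, expression (2) is at most $(1-\varepsilon/2)\ln N$. Instances with bounded $N$ can be solved exactly in polynomial time.

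(4) Take the single set $\{1,\ldots,N\}$. We have $m(\alpha_i)=m(\beta)=W$ and $m(\delta)=1$. By Lemma 13, each position kept by the strategy costs at most $W$. If its type has a block, then the type is that block, and the block is $\beta$ or $\alpha_i\,\mathsf{list}^M$. So the tyvars $\alpha_1,\ldots,\alpha_N,\beta,\delta$ are all covered separately, and the output has size at least $(N+1)W+1$.

On the other hand, $\mathsf{opt}(t)\le2N+W+1$. The quotient of these two bounds tends to $W/2$ as $N\to\infty$, and to $N+1=n-1$ as $W\to\infty$. ∎

## 6 Two Variations on the Problem

### 6.1 Annotations with wildcards

The hard terms of §5 force the printer to show large types just to reveal small parts of them. Isabelle lets a user avoid this by writing annotations such as $\_\times\mathsf{nat}$.

A *partial type* is a type in which some subterms are replaced by the wildcard $\_$, which has size 1. A type *matches* it if it can be obtained by filling in the wildcards independently. A *wildcard printing* of $t$ annotates some positions of $\mathsf{erase}(t)$ with partial types, such that $u$ is the only completion of $\mathsf{erase}(t)$ matching them all. Let $\mathsf{opt}^*(t)$ be the least size of a wildcard printing. Let $L$ be the largest size of the declared type of a constant in $t$, with $L=1$ if there are no constants.

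**Thm 17.** For every typable unambiguous C-term $t$, one can compute in polynomial time a wildcard printing whose size is at most both
$$\mathsf{opt}^*(t)+(L-1)n\qquad\text{and}\qquad(1+\ln L)\cdot\mathsf{opt}(t).$$
The first bound is at most $L\cdot\mathsf{opt}^*(t)$.

For a fixed finite signature, both ratios are constants. The proof needs one more consequence of Lemma 10.

**Lemma 18.** Every $\alpha\in\mathsf{TV}(v)$ is itself visible or a type argument.

*Proof.* Among the visible types and type arguments that contain $\alpha$, choose $\sigma$ with the least $|\sigma|$. Suppose that $\sigma\ne\alpha$. Replace every copy of $\sigma$ in $v$ by a fresh tyvar, obtaining $v'$.

Consider a pattern $\tau$ of a constraint with witness $\theta$. A copy of $\sigma$ in $\tau[\theta]$ either lies within a substituted $\theta(a)$, or is $\tau'[\theta]$ for a subterm $\tau'$ of $\tau$ that is not a tyvar. In the second case, $\alpha$ occurs in some $\theta(a)$ that is a proper subterm of $\sigma$. This $\theta(a)$ is visible or a type argument, contradicting the choice of $\sigma$.

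So Lemma 10 applies, and $v'$ is an instance of $v$. But $v'$ has a tyvar at a node where $v$ has an arrow or a type constructor, which is impossible. ∎

*Proof (Thm. 17).* We first show that $\mathsf{opt}^*(t)\ge\sum_{\alpha\in\mathsf{TV}(v)}\|\alpha\|$, which is at least $n$. Fix $\alpha$ and a node of $\rho(\alpha)$. In $u$, this node appears once for each occurrence of $\alpha$ in $v$. Suppose a wildcard printing displays none of these appearances as a non-wildcard symbol. Then it displays nothing below them either. Replacing the subterm of $\rho(\alpha)$ at this node by a fresh tyvar gives a second matching completion, a contradiction. Different pairs of a tyvar and a node have different appearances in $u$, so the inequality follows.

Next, each $\alpha$ has an annotation that displays $\rho(\alpha)$ at an occurrence of $\alpha$ and has size at most $g(\alpha)=\|\alpha\|+L-1$. If $\alpha$ is visible, use that position. Otherwise Lemma 18 gives a constant $c$ with a type argument $\theta(a)=\alpha$. Annotate it with $\mathsf{ctpOf}(c)$, replacing one occurrence of $a$ by $\rho(\alpha)$ and all other tyvar occurrences by wildcards.

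Apply Lemma 14 to $X=\mathsf{TV}(v)$ with these weights. The candidates are the sets $\{\alpha\}$, at the cost of the annotations just described, and the sets $\mathsf{TV}(v_p)$, at cost $\|v_p\|$. If several chosen annotations share a position, overlay them. They are all top parts of the same tree $u_p$, so this does not increase the total size.

The result displays every $\rho(\alpha)$ in full, so it is a wildcard printing. Its size is at most $g(X)\le\mathsf{opt}^*(t)+(L-1)n$. Since $g(\alpha)\le L\|\alpha\|$, we also have $g(\mathsf{TV}(v_p))\le L\|v_p\|$ for all $p$. The second bound follows by taking $\mu=L$ and an optimal cover as $\mathcal Q$. ∎

### 6.2 Counting annotations

One might prefer to minimize the number of annotations, regardless of their sizes. The difficulty then comes from binders instead of constants.

**Prop 19.**

1. If $t$ has no abstractions, a correct printing with the fewest annotations can be computed in polynomial time, over any signature.
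2. For every $\varepsilon>0$, approximating the fewest annotations within $(1-\varepsilon)\ln n$ is NP-hard, even for closed terms without constants.

*Proof.* (1) For each application at $p$, join its function position $p_1$ by edges to $p$ and to its argument position $p_2$. This makes the positions a tree. We claim that each $\mathsf{Pos}(\alpha)$ is connected in it.

Rename $\alpha$ to a fresh $\gamma$ throughout one connected component of $\mathsf{Pos}(\alpha)$. If $\alpha$ occurs at $p$ or $p_2$, it also occurs at $p_1$. So in each constraint, either all occurrences of $\alpha$ are renamed or none are. By Lemma 10, the result is an instance of $v$, so the component is all of $\mathsf{Pos}(\alpha)$.

It remains to meet a family of subtrees with the fewest vertices, which is classical (cf. [7]). Root the tree. Among the subtrees not yet met, repeatedly select one whose top vertex is deepest, and take that vertex. Every unmet subtree that intersects the selected one contains this vertex. So the selected subtrees are pairwise disjoint, and no smaller set of vertices meets them all.

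(2) Given a set cover instance, put $e_0=y$. For $S_l=\{i_1,\ldots,i_j\}$, put
$$e_l=(\lambda z_1.\ldots\lambda z_j.\ e_{l-1})\ x_{i_1}\cdots x_{i_j}.$$
Then put $f_0=e_r$ and $f_i=(\lambda z.\,y)\,(\lambda x_i.\,f_{i-1})$, using fresh variables $z$ and $z_1,\ldots,z_j$ each time. Let $t$ be any typable C-term with erasure $\lambda y.\,f_N$.

The most general completion gives each $x_i$ its own tyvar $\alpha_i$. It gives $y$ and all the $e_l$ and $f_i$ one further tyvar $\delta$, so $n=N+1$. At every position, the indices of the occurring $\alpha_i$ lie within a single set $S_l$. The abstraction at the head of $e_l$ has type $\alpha_{i_1}\Rightarrow\cdots\Rightarrow\alpha_{i_j}\Rightarrow\delta$, and so covers $\delta$ and all $\alpha_i$ with $i\in S_l$.

By Lemma 3, set covers and correct printings therefore translate into each other without increasing their cardinality. The claim follows from [5], since $\ln(N+1)/\ln N\to1$. ∎

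## 7 Related Work and Conclusion

The algorithm, its preference for small types and its connection with set cover are due to Smolka, Blanchette et al. [1,14]. The closest work to ours is that of Kappelmann et al. [9], together with its Isabelle formalization [10]. We take from it the calculus, the specification, Thm. 4 and the substance of Lemma 3. Their minimality results concern the subsumption order $\sqsubseteq$ and do not compare the size of the output with an optimum.

Applying Chvátal's algorithm [3] directly to Lemma 3 gives the ratio $1+\ln d$. Our contribution is the structure in Lemmas 11 and 12. It replaces $d$, which can grow with the term even without constants, by $\min(\omega,d)$, which is 1 for confined constants. The lower bounds transfer the set cover results of Trevisan [15] and of Dinur and Steurer [5] to a fixed signature.

Work on annotatability, such as that of Xue and Oliveira [16], describes where annotations suffice for a particular inference algorithm. Necula and Lee [12] omit reconstructible parts of LF terms to make proofs smaller. Carroll, Madhavapeddy and Omar [2] compute minimal program slices that explain a type in a bidirectional system, and prove by a reduction from set cover that finding a slice of minimum size is NP-hard. We know of no earlier global optimality theorem for the Smolka-Blanchette algorithm.

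**Conclusion.** With the largest-first order, the Smolka-Blanchette algorithm minimizes total annotation size on all terms of opacity 1, and no polynomial-time printer does so for all terms of opacity at most $1+\varepsilon$ unless P = NP. For large opacity $\omega$, the best polynomial-time ratio is $(1+o(1))\ln\omega$, again unless P = NP, and a different erasure order attains it. Confinement is a sufficient condition on signatures, and we do not claim that it is necessary. Classifying all tractable signatures, and extending the results to type classes, remain open.
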